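\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\WQ}{\mathbf{W}_{\mathrm{Q}}}
\newcommand{\WK}{\mathbf{W}_{\mathrm{K}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\FL}{(-\Delta)^{\alpha/2}}

\title{An elementary proof of the operator limit of\\ fractional neural attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

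\begin{abstract}
Fractional neural attention (FNA) is linked to L\'evy diffusion by a theorem of Qu, Ly and Gong, which identifies its infinitesimal generator as a density-weighted fractional Laplacian. The existing proof expands the Fourier transform of the attention kernel, inverts the expansion and divides two asymptotic formulas. Here we give a short proof that needs none of these steps. We write the difference quotient of the attention map as a ratio of two integrals that are continuous at zero bandwidth, and obtain the generator by evaluating them there. The only tools are Taylor's formula and dominated convergence. The argument proves the full theorem, with its constant, for every order $0<\alpha\le2$ and under weaker assumptions on the density and the test function. It also gives the multi-head velocity field and carries over to the sphere.
\end{abstract}

Self-attention \cite{Vaswani2017} replaces each token by a weighted average over a sequence. When the weights depend on the distance between tokens, this average is one step of a random walk, and its small-bandwidth limit is described by an infinitesimal generator. For rapidly decaying weights the generator is a second-order differential operator, as established in the theory of diffusion maps and graph Laplacians \cite{Coifman2006,Hein2007}. Limits of this kind have been used to relate Transformers to the heat equation \cite{Sander2022}.

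Heavy-tailed weights lead to a different limit. Qu, Ly and Gong \cite{Qu2025} introduced fractional neural attention (FNA), in which the weights decay as a power of the distance. Their main theorem \cite[Theorem~2]{Qu2025} expresses its generator through the fractional Laplacian and the token density. Their proof, the only one that we know of, rests on a low-frequency expansion of the Fourier transform of the kernel, and most of its length is spent on controlling the remainder.

In this study, we show that the expansion is unnecessary. We adapt a computation that Caffarelli and Silvestre made for the Poisson kernel \cite{Caffarelli2007}, and cancel the time step against the kernel before taking any limit. What remains is a continuous function of the bandwidth, whose value at zero is the generator. The proof requires no auxiliary lemma and is given in full in ``Methods''. Two appendices, on which it does not depend, treat multi-head and spherical attention.

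\section*{Theoretical framework}

We first recall the attention map and the fractional Laplacian, with the normalizations of ref.~\cite{Qu2025}. We then state the theorem that connects them.

\subsection*{The attention map.}
FNA of order $\alpha$ on $\R^d$ uses the profile
\begin{equation}\label{eq:profile}
\Phi_\alpha(r)\coloneqq
\begin{cases}
(1+r)^{-(d+\alpha)}, & 0<\alpha<2,\\
e^{-r^2}, & \alpha=2.
\end{cases}
\end{equation}
Given a token density $\rho$, query and key projections $\WQ,\WK$ and a parameter $\varepsilon>0$, the attention map acts on a test function $f$ by
\begin{equation}\label{eq:map}
T_{\rho,\varepsilon}[f](\xb)\coloneqq
\frac{\int\Phi_\alpha\big(\norm{\WQ\xb-\WK\yb}/\varepsilon^{1/\alpha}\big)f(\yb)\rho(\yb)\dd\yb}
{\int\Phi_\alpha\big(\norm{\WQ\xb-\WK\yb}/\varepsilon^{1/\alpha}\big)\rho(\yb)\dd\yb}.
\end{equation}
Unmarked integrals are over $\R^d$. As in ref.~\cite{Qu2025}, the distance scale $\kappa$ is set to $1$; another value only replaces $\varepsilon$ by $\kappa^\alpha\varepsilon$. The orthogonality and symmetry assumptions of that work combine into the following.

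\begin{assumption}[tied orthogonal projections]\label{ass:tied}
There is one attention head and $\WQ=\WK\in O(d)$. Consequently $\norm{\WQ\xb-\WK\yb}=\norm{\xb-\yb}$.
\end{assumption}

\subsection*{The fractional Laplacian.}
Let $C_b^2(\R^d)$ be the space of functions whose derivatives of orders $0$, $1$ and $2$ are continuous and bounded. For $u\in C_b^2(\R^d)$ and $0<\alpha<2$,
\begin{equation}\label{eq:fl}
\FL u(\xb)\coloneqq-C_{d,\alpha}\lim_{r\downarrow0}\int_{\norm{\zb}>r}
\frac{u(\xb+\zb)-u(\xb)}{\norm{\zb}^{d+\alpha}}\dd\zb,
\qquad
C_{d,\alpha}\coloneqq\frac{\alpha2^{\alpha-1}\Gamma(\frac{d+\alpha}{2})}{\pi^{d/2}\Gamma(1-\frac\alpha2)}.
\end{equation}
The limit exists because averaging over $\pm\zb$ makes the numerator $O(\norm{\zb}^2)$. For $\alpha=2$ the operator is $-\Delta$. This is the standard definition, also adopted in ref.~\cite{Qu2025}. On Schwartz functions it agrees with the Fourier multiplier $\norm{\xib}^\alpha$ \cite[Theorem~1.1]{Kwasnicki2017}, a fact that we need only in Appendix~\ref{app:multihead}.

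\subsection*{Generator of the attention map.}
The constants in the limit are
\begin{equation}\label{eq:constants}
c_0\coloneqq\int\Phi_\alpha(\norm{\zb})\dd\zb,
\qquad
\kappa_\alpha\coloneqq
\begin{cases}
1/C_{d,\alpha}, & \alpha<2,\\
\pi^{d/2}/4, & \alpha=2,
\end{cases}
\qquad
\tilde c_\alpha\coloneqq\frac{\kappa_\alpha}{c_0}.
\end{equation}

\begin{theorem}[Generator of FNA]\label{thm:main}
Let $0<\alpha\le2$, let $\rho$ be strictly positive, and suppose that $\rho$ and $f\rho$ belong to $C_b^2(\R^d)$. Under Assumption~\ref{ass:tied},
\begin{equation}\label{eq:generator}
\lim_{\varepsilon\downarrow0}\frac{T_{\rho,\varepsilon}[f]-f}{\varepsilon}
=-\tilde c_\alpha\,\frac{\FL(f\rho)-f\,\FL\rho}{\rho}
\end{equation}
uniformly on compact subsets of $\R^d$, and hence in $L^2_{\mathrm{loc}}$.
\end{theorem}

Theorem~2 of ref.~\cite{Qu2025} is the special case in which $1\le\alpha\le2$, $\rho$ is a strictly positive Schwartz probability density and $f\in C_c^\infty(\R^d)$. For such densities, Theorem~\ref{thm:main} also admits the linear value maps $f$ that occur in a Transformer.

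\section*{Mechanisms of the limit}

Two exact identities account for the brevity of the proof. We describe them in terms of the spatial bandwidth $h\coloneqq\varepsilon^{1/\alpha}$.

\subsection*{Subtracting before dividing.}
The attention weights have total mass one, so $T_{\rho,\varepsilon}[f](\xb)-f(\xb)$ is the weighted average of $f(\yb)-f(\xb)$. In this form the leading terms have already cancelled. The normalizing integral therefore enters only through its limit, and no correction to it has to be computed.

\subsection*{Absorbing the time step.}
For $\alpha<2$, dividing the kernel by the volume $h^d$ and by the time step $h^\alpha$ gives
\begin{equation}\label{eq:absorb}
h^{-d-\alpha}\,\Phi_\alpha(r/h)=(h+r)^{-d-\alpha}.
\end{equation}
The right-hand side is at most $r^{-d-\alpha}$, the kernel in equation~\eqref{eq:fl}, and equals it at $h=0$. The limiting kernel thus serves as its own majorant, and there is no remainder to estimate. For $\alpha=2$, the time step $h^2$ is absorbed instead by a second difference of the integrand.

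\section*{Discussion}

We have obtained the generator of FNA by evaluating a continuous function at zero bandwidth. For comparison, the proof in ref.~\cite{Qu2025} splits the power-law kernel into a homogeneous part and a remainder. It evaluates the first with the L\'evy symbol identity and estimates the second on three regions, with a separate logarithmic bound at $\alpha=1$. It then derives a global bound on the symbol, and returns to physical space by Fourier inversion and dominated convergence. Finally, it applies the resulting lemma twice and expands a quotient. Of these steps we retain only dominated convergence, and we add Taylor's formula. The lemma of ref.~\cite{Qu2025} covers some functions that are not twice differentiable, but the theorem does not use this generality.

The ingredients of our proof are classical. The closest precedent is the computation of Caffarelli and Silvestre \cite[Section~3.1]{Caffarelli2007}, who absorb the denominator of a difference quotient into the Poisson kernel of their extension problem, just as in equation~\eqref{eq:absorb}. Other regularizations of the singular kernel are studied in refs.~\cite{Felmer2014,Kwasnicki2017}, and on manifolds in ref.~\cite{Caselli2024}. Removing a principal value with second differences is standard \cite[Section~3]{DiNezza2012}. So are the use of Taylor's formula for rapidly decaying kernels and the expression of a random-walk Laplacian as an unnormalized Laplacian divided by the degree \cite{Coifman2006,Hein2007}. Our contribution is to combine these devices into one continuity argument for the density-weighted FNA map. No result of these works is an input to the proof.

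Because the argument takes place in physical space, it adapts readily to curved geometry. Geodesic power-law kernels on manifolds were studied by Antil, Berry and Harlim \cite{Antil2021} through heat-kernel bounds, and ref.~\cite{Qu2025} leaves the spherical version of its theorem for future work. Appendix~\ref{app:sphere} obtains that version by inserting the spherical volume factor into our proof.

\section*{Methods}

\subsection*{Continuity at zero bandwidth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xb$ range over a compact set $B$, put $h=\varepsilon^{1/\alpha}$, and define
\[
g_\xb(\zb)\coloneqq(f\rho)(\xb+\zb)-f(\xb)\rho(\xb+\zb),
\qquad
e_\xb(\zb)\coloneqq\tfrac12\big(g_\xb(\zb)+g_\xb(-\zb)\big).
\]
Since $f=(f\rho)/\rho$ is continuous, $g_\xb(\zb)$ and its Hessian $\nabla^2g_\xb(\zb)$ are bounded and continuous on $B\times\R^d$. As $g_\xb(0)=0$, Taylor's formula gives
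\begin{equation}\label{eq:taylor}
e_\xb(\zb)=\frac12\int_{-1}^{1}(1-|s|)\,\zb^\top\nabla^2g_\xb(s\zb)\,\zb\dd s .
\end{equation}
In particular, $|e_\xb(\zb)|\le M\min(1,\norm{\zb}^2)$ for a constant $M$ independent of $\xb\in B$.

Subtract $f(\xb)$ from equation~\eqref{eq:map} and put $\yb=\xb+\zb$. The numerator becomes $\int\Phi_\alpha(\norm{\zb}/h)g_\xb(\zb)\dd\zb$, in which $g_\xb$ may be replaced by $e_\xb$ because the kernel is even. Hence
\begin{equation}\label{eq:ratio}
\frac{T_{\rho,\varepsilon}[f](\xb)-f(\xb)}{\varepsilon}
=\frac{h^{-d-\alpha}\int\Phi_\alpha(\norm{\zb}/h)\,e_\xb(\zb)\dd\zb}
{\int\Phi_\alpha(\norm{\zb})\,\rho(\xb+h\zb)\dd\zb}
\eqqcolon\frac{N(\xb,h)}{D(\xb,h)}.
\end{equation}
For $\alpha<2$ insert equation~\eqref{eq:absorb}; for $\alpha=2$ substitute $\zb\mapsto h\zb$ and insert equation~\eqref{eq:taylor}. This gives
\begin{equation}\label{eq:numerator}
N(\xb,h)=
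\begin{cases}
\displaystyle\int\frac{e_\xb(\zb)}{(h+\norm{\zb})^{d+\alpha}}\dd\zb, & \alpha<2,\\[4mm]
\displaystyle\frac12\int\!\!\int_{-1}^{1}(1-|s|)\,\zb^\top\nabla^2g_\xb(sh\zb)\,\zb\;e^{-\norm{\zb}^2}\dd s\dd\zb, & \alpha=2.
\end{cases}
\end{equation}
These two integrals, and the one defining $D$, make sense at $h=0$. For $\zb\ne0$ their integrands are continuous in $(\xb,h)\in B\times[0,1]$, and they are bounded by constant multiples of the integrable functions
\[
\min(1,\norm{\zb}^2)\,\norm{\zb}^{-d-\alpha},
\qquad \norm{\zb}^2e^{-\norm{\zb}^2},
\qquad \Phi_\alpha(\norm{\zb}),
\]
respectively. By dominated convergence, $N$ and $D$ are continuous on the compact set $B\times[0,1]$. Since $D>0$, the ratio $N/D$ is uniformly continuous there. It therefore tends to $N(\xb,0)/D(\xb,0)$ as $h\downarrow0$, uniformly on $B$.

It remains to read off the values at $h=0$, which are
\begin{equation}\label{eq:values}
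D(\xb,0)=c_0\,\rho(\xb),
\qquad
N(\xb,0)=-\kappa_\alpha\,\FL g_\xb(0).
\end{equation}
For $\alpha<2$ the second identity is the definition~\eqref{eq:fl}, because $g_\xb(0)=0$ and the odd part of $g_\xb$ contributes nothing on $\norm{\zb}>r$. For $\alpha=2$ it follows from $\int_{-1}^1(1-|s|)\dd s=1$ and $\int z_iz_je^{-\norm{\zb}^2}\dd\zb=\frac12\pi^{d/2}\delta_{ij}$. Finally, by linearity and translation invariance,
\[
\FL g_\xb(0)=\FL(f\rho)(\xb)-f(\xb)\,\FL\rho(\xb),
\]
so $N(\xb,0)/D(\xb,0)$ is the right-hand side of equation~\eqref{eq:generator}.
\end{proof}

\appendix

\section{The multi-head velocity field}\label{app:multihead}

Since Theorem~\ref{thm:main} admits linear test functions, the multi-head limit \cite[Theorem~3]{Qu2025} follows from it. We use the same hypotheses, change of variables and commutator identity as that work.

\begin{assumption}[invertible heads]\label{ass:heads}
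The order satisfies $1\le\alpha\le2$, and $\rho$ is a strictly positive Schwartz function. Each head $a=1,\dots,H$ has a weight $\beta_a>0$, invertible projections $\WQ^{(a)},\WK^{(a)}\in\R^{d\times d}$ and output--value matrix $\mathbf{U}_a=-(\WQ^{(a)})^\top\WK^{(a)}$.
\end{assumption}

Let $T^{(a)}_{\rho,\varepsilon}$ be the map~\eqref{eq:map} with the projections of head $a$, acting componentwise, and put $\tilde\rho_a\coloneqq\rho\circ(\WK^{(a)})^{-1}$. The recentered velocity field is
\[
\widetilde T_{\rho,\varepsilon}(\xb)\coloneqq\frac1\varepsilon\sum_{a=1}^H\beta_a
\Big(T^{(a)}_{\rho,\varepsilon}[\yb\mapsto\mathbf{U}_a\yb](\xb)+(\WQ^{(a)})^\top\WQ^{(a)}\xb\Big).
\]

\begin{corollary}[Multi-head limit]
Under Assumption~\ref{ass:heads}, $\widetilde T_{\rho,\varepsilon}$ converges locally uniformly as $\varepsilon\downarrow0$ to
\begin{align*}
\widetilde T_{\rho,0}(\xb)
&=\tilde c_\alpha\sum_{a=1}^H\beta_a(\WQ^{(a)})^\top
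\left[\frac{\FL(\yb\tilde\rho_a)-\yb\,\FL\tilde\rho_a}{\tilde\rho_a}\right](\WQ^{(a)}\xb)\\
&=-\alpha\tilde c_\alpha\sum_{a=1}^H\beta_a(\WQ^{(a)})^\top
\left[\frac{\nabla(-\Delta)^{\alpha/2-1}\tilde\rho_a}{\tilde\rho_a}\right](\WQ^{(a)}\xb),
\end{align*}
where $\nabla(-\Delta)^{\alpha/2-1}$ is the Fourier multiplier $i\xib\norm{\xib}^{\alpha-2}$.
\end{corollary}

\begin{proof}
Take $\WK^{(a)}\yb$ as the integration variable. The contribution of head $a$ becomes
\[
-\beta_a(\WQ^{(a)})^\top
\left[\frac{T_{\tilde\rho_a,\varepsilon}[\mathrm{id}]-\mathrm{id}}{\varepsilon}\right](\WQ^{(a)}\xb),
\]
where $T_{\tilde\rho_a,\varepsilon}$ has identity projections. Both $\tilde\rho_a$ and $y_j\tilde\rho_a$ are Schwartz functions, so Theorem~\ref{thm:main} with $f(\yb)=y_j$ gives the first formula. If $v$ is the Fourier transform of $\tilde\rho_a$, the numerator in that formula has Fourier transform
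$i\norm{\xib}^\alpha\nabla v-i\nabla(\norm{\xib}^\alpha v)=-i\alpha\,\xib\norm{\xib}^{\alpha-2}v$.
This gives the second formula.
\end{proof}

For identity projections and $\sum_a\beta_a=1$, the continuity equation $\partial_t\rho+\nabla\cdot(\rho\widetilde T_{\rho,0})=0$ therefore reads $\partial_t\rho+\alpha\tilde c_\alpha\FL\rho=0$. As in ref.~\cite{Qu2025}, the limit concerns the velocity field; we make no claim about convergence of solutions.

\section{The generator on the sphere}\label{app:sphere}

Let $m=d-1\ge1$, and let $d_g$ be the geodesic distance on $\sphere^m$, which tied orthogonal projections preserve. Define $\Phi_\alpha$ and $c_0$ as before, with $m$ in place of $d$. Define $T_{\rho,\varepsilon}$ by equation~\eqref{eq:map} with the distance $d_g(\xb,\yb)$ and the volume measure of $\sphere^m$. The case $\alpha=2$ below is the familiar diffusion-maps limit \cite{Coifman2006}.

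\begin{proposition}[Generator of spherical FNA]
Let $f,\rho\in C^2(\sphere^m)$ with $\rho>0$. Uniformly in $\xb\in\sphere^m$,
\[
\lim_{\varepsilon\downarrow0}\frac{T_{\rho,\varepsilon}[f](\xb)-f(\xb)}{\varepsilon}=
\begin{cases}
\displaystyle\frac{1}{c_0\rho(\xb)}\lim_{r\downarrow0}\int_{d_g(\xb,\yb)>r}
\frac{(f(\yb)-f(\xb))\,\rho(\yb)}{d_g(\xb,\yb)^{m+\alpha}}\dd\mathrm{vol}_\yb, & 0<\alpha<2,\\[5mm]
\displaystyle\frac{\Delta_{\sphere^m}(f\rho)(\xb)-f(\xb)\Delta_{\sphere^m}\rho(\xb)}{4\rho(\xb)}, & \alpha=2.
\end{cases}
\]
\end{proposition}

\begin{proof}
Define the smooth map $E(\zb)\coloneqq(\cos\norm{\zb},\,\zb\sin\norm{\zb}/\norm{\zb})$ from $\R^m$ to $\sphere^m$, and write $\xb=\Rb E(0)$ with $\Rb\in O(d)$. Then $\yb=\Rb E(\zb)$, $\norm{\zb}<\pi$, gives normal coordinates at $\xb$ that cover all but the antipode. In these coordinates $d_g(\xb,\yb)=\norm{\zb}$ and the volume element is $J(\zb)\dd\zb$, where
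\[
J(\zb)\coloneqq\big(\sin\norm{\zb}/\norm{\zb}\big)^{m-1}\,\mathbf{1}_{\{\norm{\zb}<\pi\}}.
\]
The function $J$ is even, takes values in $[0,1]$, satisfies $J(0)=1$ and is continuous off the null set $\norm{\zb}=\pi$.

Now follow the proof of Theorem~\ref{thm:main} with $g_\Rb(\zb)\coloneqq\big(f(\Rb E(\zb))-f(\xb)\big)\rho(\Rb E(\zb))$. This function and its Hessian are continuous in $(\Rb,\zb)$, and hence bounded for $\norm{\zb}\le\pi$. The difference quotient is again $N/D$, where
\[
D(\Rb,h)=\int_{\R^m}\Phi_\alpha(\norm{\zb})\,\rho(\Rb E(h\zb))\,J(h\zb)\dd\zb
\]
and $N$ is given by equation~\eqref{eq:numerator} in dimension $m$, with an extra factor $J(\zb)$ for $\alpha<2$ and $J(h\zb)$ for $\alpha=2$. The same majorants apply, and at each $(\Rb,h)$ the integrands are continuous in $(\Rb,h)$ for almost every $\zb$. Since $D>0$, the ratio $N/D$ is uniformly continuous on the compact set $O(d)\times[0,1]$.

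At $h=0$ we have $D=c_0\rho(\xb)$. For $\alpha<2$, $N$ is the stated principal value, because $J$ is even. For $\alpha=2$, $N=\frac14c_0\Delta g_\Rb(0)$, and at the origin of normal coordinates the Euclidean Laplacian equals $\Delta_{\sphere^m}$.
\end{proof}

On the circle with constant density and $\alpha<2$, we have $c_0=2/\alpha$. The limiting operator multiplies $e^{ij\theta}$, $j\ge1$, by $-\alpha j^\alpha\int_0^{j\pi}(1-\cos t)\,t^{-1-\alpha}\dd t$. The integral tends to a positive constant as $j\to\infty$, which confirms the $j^\alpha$ growth of the decay rates reported in ref.~\cite{Qu2025}.

\begin{thebibliography}{11}

\bibitem{Vaswani2017}
A.~Vaswani et al. Attention is all you need. \emph{Advances in Neural Information Processing Systems} 30 (2017).

\bibitem{Coifman2006}
R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 5--30 (2006).

\bibitem{Hein2007}
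M.~Hein, J.-Y. Audibert and U.~von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8 (2007). arXiv:math/0608522.

\bibitem{Sander2022}
M.~E. Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. \emph{Proceedings of AISTATS} (2022).

\bibitem{Qu2025}
C.~K. Qu, A.~Ly and P.~Gong. Fractional neural attention for efficient multiscale sequence processing. arXiv:2511.10208 (2025).

\bibitem{Caffarelli2007}
L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations} 32, 1245--1260 (2007). arXiv:math/0608640.

\bibitem{Kwasnicki2017}
M.~Kwa\'snicki. Ten equivalent definitions of the fractional Laplace operator. \emph{Fract. Calc. Appl. Anal.} 20, 7--51 (2017). arXiv:1507.07356.

\bibitem{Felmer2014}
P.~Felmer and E.~Topp. Uniform equicontinuity for a family of zero order operators approaching the fractional Laplacian. arXiv:1405.3261 (2014).

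\bibitem{Caselli2024}
M.~Caselli, E.~Florit-Simon and J.~Serra. Fractional Sobolev spaces on Riemannian manifolds. arXiv:2402.04076 (2024).

\bibitem{DiNezza2012}
E.~Di~Nezza, G.~Palatucci and E.~Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. \emph{Bull. Sci. Math.} 136, 521--573 (2012). arXiv:1104.4345.

\bibitem{Antil2021}
H.~Antil, T.~Berry and J.~Harlim. Fractional diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 54, 145--175 (2021). arXiv:1810.03952.

\end{thebibliography}

\end{document}
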